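\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{SGD Completes Rank-One Matrices from Every Connected Observation Pattern in Polynomial Time, and Full-Batch Gradient Descent Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for randomly initialized gradient descent in matrix completion rely on the observed entries being sampled at random. For other patterns, the factorized loss can have exponentially many spurious local minima, even when the matrix has rank one and is uniquely determined. We show that plain stochastic gradient descent (SGD) nevertheless completes a rank-one matrix with nonzero entries from every pattern that determines it. It uses a constant step size, a small Gaussian initialization and any factorization width. The number of steps is polynomial in the size and the dynamic range of the matrix. The sampling noise matters: on an explicit tridiagonal pattern, full-batch gradient descent of width one needs $2^{\sqrt N}$ steps in dimension $N$, however small the initialization. Our main tool is a Perron--Frobenius theorem for the random matrix products that SGD generates near the origin. These products align all vectors at an inverse polynomial rate on every connected graph, even if their mean has an exponentially small spectral gap.
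\end{abstract}

\section{Introduction}

Matrix completion is a standard model for asking why gradient methods find solutions that generalize \citep{gunasekar2017}. One fits $UV^T$, or $ZZ^T$ in the symmetric case, to the observed entries and is evaluated on the others. When the entries are sampled uniformly and the matrix is incoherent, gradient descent from a small random initialization is known to succeed \citep{kim2023,ma2024}.

Much less is known for an arbitrary pattern. From rank two on, the positive semidefinite completion problem is NP-hard \citep{nagy2013}, so rank one is where a guarantee for all patterns can be expected. View the observed entries as the edges of a graph. A rectangular rank-one matrix with nonzero entries is determined exactly when this graph is connected, and it can then be computed by propagating values along paths. We ask whether the algorithm that is used for training does as well:

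\begin{quote}
Does a plain gradient method with random initialization solve every such instance in polynomial time?
\end{quote}

The existing evidence points both ways. \citet{yalcin2022} asked whether factorized methods succeed on easy, uniquely solvable instances. They found rank-one instances with exponentially many spurious local minima, on which randomly initialized gradient flow fails. \citet{bai2024} observed in experiments that small initialization recovers rank-one matrices from connected patterns. Two tasks show what an answer has to cover:

\begin{itemize}
\item \textbf{Skewed sampling (Task-Skew):} The training and test entries of a rectangular rank-one matrix come from an unknown distribution. Some rows and columns may be far more popular than others.
\item \textbf{Banded observations (Task-Band):} Let $k$ be odd and $N=k^2$. The vector $z^*\in\R^N$ consists of $k$ consecutive copies of the length-$k$ block
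\[
[\,1/N,\ \dots,\ 1/N,\ 1,\ 1/N,\ \dots,\ 1/N\,],
\]
whose middle position we call its \emph{center}. We observe the entries $(u,v)$ of $z^*z^{*T}$ with $|u-v|\le1$. The relative sign of two centers can only be inferred through a long chain of small entries.
\end{itemize}

Our starting point is an idea that \citet{wu2019} developed for two layer convolutional classifiers. They replace the loss by a linear one, under which gradient descent becomes a power iteration on a matrix built from the training set. In their classification task this matrix is nonnegative. The Perron--Frobenius theorem then gives correct signs on unseen inputs, under a connectivity condition and with no concentration argument. The same reasoning applies to rank-one completion after a change of signs. It does not give polynomial time, however, because the power iteration can be exponentially slow. Three factors have to be analyzed together:

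\begin{itemize}
\item \textbf{Connectivity} makes the leading eigenvector carry the correct sign at every vertex.
\item \textbf{Small initialization} gives the signs time to agree before the nonlinear terms freeze them.
\item \textbf{Sampling noise} breaks ties between distant parts of the graph that grow at nearly the same rate.
\end{itemize}

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:ana} gives the general analysis and applies it to the two tasks. All proofs are in the appendix.

Our contributions are the following. (i) We prove a Perron--Frobenius theorem for stochastic updates, with an inverse polynomial rate on every connected graph (Theorem~\ref{thm:pf}). (ii) We answer the question positively for SGD at every width, with no assumption of random sampling, expansion or known signs (Theorem~\ref{thm:main}). (iii) We deduce a distribution-free generalization bound that does not depend on the width (Corollary~\ref{cor:pac}). (iv) We answer the question negatively for full-batch gradient descent of width one, at every initialization scale up to $1$ (Theorem~\ref{thm:gd}). Together, (ii) and (iv) separate the running times of the two algorithms on an ordinary least squares problem.

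\section{Preliminaries}
\label{sec:pre}

\subsection{Completing a Rank-One Matrix}

Let $G=([N],\Omega)$ be a connected undirected graph with $N\ge2$, where loops are allowed. The target is $M=z^*z^{*T}$, scaled so that
\[
1/\kappa\le (z_u^*)^2\le1\qquad\text{for all }u\in[N].
\]
The signs of $z^*$ are arbitrary. We observe $M_e=M_{uv}$ for each edge $e=\{u,v\}\in\Omega$. The model is a matrix $Z\in\R^{N\times r}$ of any width $r\ge1$, with rows $z_u$, and it predicts $\ip{z_u}{z_v}$. Rectangular completion is the case where $G$ is bipartite. There $z^*$ stacks the two factors of the target, and $Z$ stacks $U$ and $V$.

Call a pair $(u,v)$ \emph{determined} if a walk of odd length joins $u$ to $v$. Then $M_{uv}$ is an alternating product of observed entries. In the rectangular case all row--column pairs are determined. If $G$ is not bipartite, all pairs are. Any other entry of $M$ can be changed without changing the observations, by rescaling the two sides of $G$. We measure the error by
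\[
\Err(Z)=\max_{(u,v)\text{ determined}}\big|\ip{z_u}{z_v}-M_{uv}\big| .
\]

Let $\rho_e(Z)=M_e-\ip{z_u}{z_v}$ be the residual on $e=\{u,v\}$. Its loss is $\ell_e=\rho_e^2/2$, or $\rho_e^2/4$ for a loop. SGD draws edges $e_1,e_2,\dots$ independently from a distribution that gives every edge probability at least $p>0$, and it updates
\[
Z^{t}=Z^{t-1}-\eta\nabla\ell_{e_t}(Z^{t-1}).
\]
Uniform sampling has $p=1/|\Omega|$. Full-batch gradient descent (GD) uses $\sum_{e\in\Omega}\ell_e$ in place of $\ell_{e_t}$. Both start from independent $\mathcal N(0,\alpha^2)$ entries.

\subsection{An Alternative Form for the Update}

Write $\one_u$ for the $u$-th basis vector and $\one$ for the all-ones vector. Let $A_e=\one_u\one_v^T+\one_v\one_u^T$ if $u\ne v$, and $A_e=\one_u\one_u^T$ for a loop. The SGD update is
\begin{equation}\label{eq:update}
Z^t=\big(I+\eta\,\rho_{e_t}(Z^{t-1})\,A_{e_t}\big)Z^{t-1}.
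\end{equation}
Multiplying each row $z_u$ by the sign of $z_u^*$ turns a run on $z^*$ into a run on $|z^*|$. This preserves the error and the law of $Z^0$. We therefore assume $z^*>0$ throughout the analysis. The algorithm does not know these signs.

\section{Theoretical Analysis}
\label{sec:ana}

We first study the dynamics under a linear loss. We then carry the result over to the squared loss, and finally return to the two tasks.

\subsection{The Linearized Loss}

Near the origin, $\rho_e\approx M_e$. Making this replacement in \eqref{eq:update} amounts to training with a loss that is linear in the prediction, the counterpart of the extreme hinge loss of \citet{wu2019}. Under this loss GD multiplies by $I+\eta W$, where $W=\sum_eM_eA_e$. This matrix is nonnegative and primitive, so its leading eigenvector is positive. The time needed to reach that eigenvector is governed by the spectral gap of $W$, which can be exponentially small.

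SGD instead multiplies by independent nonnegative matrices. Our first result shows that their product needs no spectral gap. For $g\in\R^N$ and $f\in(0,\infty)^N$, let
\[
\osc(g/f)=\max_u g_u/f_u-\min_u g_u/f_u .
\]
This vanishes exactly when $g$ is a multiple of $f$. It measures relative error, so it also controls the coordinates at which $f$ is tiny.

\begin{theorem}\label{thm:pf}
Let the weights $a_e$ satisfy $0<a\le a_e\le p/(300N^5)$ for all $e\in\Omega$. Put $P_e=I+a_eA_e$, $Q_t=P_{e_t}\cdots P_{e_1}$ and $T_0=\lceil a^{-16}\rceil$. Then for every $f\in(0,\infty)^N$, $g\in\R^N$ and $t\ge0$,
\[
\E\,\osc(Q_tg/Q_tf)\le2^{-\lfloor t/T_0\rfloor}\osc(g/f).
\]
\end{theorem}

The intuition is as follows. Suppose two parts of the graph grow almost independently for $t$ steps. The logarithm of the ratio of their sizes should then fluctuate on a scale proportional to $\sqrt t$. But the graph is connected, so this logarithm stays in a range that does not grow with $t$. Hence the two parts cannot stay independent for long. Since such parts can move over time, the proof does not try to identify them. It bounds the total influence of the individual samples on the ratio of two coordinates of $Q_tf$.

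\subsection{A Finite Time Analysis}

We now return to the squared loss. Fix a failure probability $\delta\in(0,1/2]$ and assume
\begin{equation}\label{eq:step}
0<\eta\le\frac{B^{-23}}{\log(2/\delta)},\qquad\text{where }B=\frac{100N\kappa}{p^2}.
\end{equation}
We have not tried to optimize any exponent. The first lemma says that SGD leaves the origin close to a rank-one point whose signs are all correct.

\begin{lemma}\label{lem:align}
Let $\zeta\in(0,1/2]$ and $\log(1/\alpha)\ge\eta^{-20}\log(r/\zeta)$. Let $\tau$ be the first time at which some row of $Z^t$ has squared norm at least $1/(2\kappa)$. With probability at least $1-\delta/2$, we have $\tau\le\eta^{-2}\log(1/\alpha)$, and there is a unit vector $b\in\R^r$, determined by the run up to time $\tau$, such that $x=Z^\tau b$ satisfies $\norm{Z^\tau-xb^T}_F\le\zeta\sqrt N$ and
\begin{equation}\label{eq:start}
0<x_u\le\kappa^{-1/2}\ \text{ for all }u,\qquad \max_ux_u\ge\kappa^{-1/2}/2 .
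\end{equation}
\end{lemma}

Most coordinates of $x$ may still be exponentially small. The second lemma shows that one large coordinate is enough.

\begin{lemma}\label{lem:pos}
Run SGD of width one from a vector $x^0$ that satisfies \eqref{eq:start}. With probability at least $1-\delta/4$, we have $x^t\in(0,B]^N$ for all $t\ge0$ and $\Err(x^t)\le\exp(-\eta^2t)$ for all $t\ge\eta^{-4}$.
\end{lemma}

Combining the two lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $G$ be any connected graph and $r\ge1$ any width, and let $\eta$ satisfy \eqref{eq:step}. Let $\epsilon\in(0,1/2]$, $T\ge1$ and
\[
\log(1/\alpha)\ge\eta^{-25}\log(rT/\epsilon).
\]
Then with probability at least $1-\delta$, the iterates of SGD satisfy
\[
\Err(Z^t)\le\epsilon\qquad\text{for all $t$ with }\ 2\eta^{-2}\log(1/\alpha)\le t\le T.
\]
If $r=1$, the restriction $t\le T$ can be dropped, and $\Err(Z^t)\to0$ geometrically on the same event.
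\end{theorem}

With the largest permitted $\eta$ and $\alpha$, the guarantee starts after $2\eta^{-27}\log(rT/\epsilon)$ steps. So with uniform sampling from $\Omega$, SGD reaches error $\epsilon$ in
\[
\mathrm{poly}\big(N,\kappa,\log(1/\delta)\big)\cdot\log(r/\epsilon)
\]
steps. The hyperparameters need no information about the instance beyond $N$ and an upper bound on $\kappa$. For $r\ge N$, the rectangular model can fit the observations while taking arbitrary values on all other entries. In that case the theorem describes the implicit bias of SGD.

\subsection{Interpreting the Result with the Two Tasks}

\subsubsection{Generalization on Task-Skew}

Theorem~\ref{thm:main} applies to each connected component of a training set, however it was drawn. This gives a bound that holds for every distribution.

\begin{corollary}\label{cor:pac}
Consider a rectangular target with $N$ rows and columns in total. Draw $m$ training entries and one test entry independently from any distribution, and run SGD of width $r$ with uniform sampling from the training set. For $\epsilon,\delta\in(0,1/2]$, one can choose $\eta$, $\alpha$ and a number of steps
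\[
T=\mathrm{poly}\big(N,m,\kappa,\log(1/\delta)\big)\cdot\log(r/\epsilon),
\]
all independent of the distribution, such that the prediction of $Z^T$ on the test entry has error above $\epsilon$ with probability at most $\frac{N-1}{m+1}+\delta$.
\end{corollary}

The order $N/m$ cannot be improved by any learner. The entries of a single row or column have arbitrary signs, so the standard VC lower bound applies.

\subsubsection{Comparing with Full-Batch Gradient Descent on Task-Band}

Task-Band has $\kappa=N^2$, so SGD solves it in $\mathrm{poly}(N)$ steps with any fixed accuracy and confidence. Under GD the $k$ centers grow at almost exactly the same rate. Unless the initialization is extremely small, each one keeps the sign with which it started.

\begin{theorem}\label{thm:gd}
There is a constant $c>0$ such that the following holds for all large odd $k=\sqrt N$. Run GD of width one on Task-Band, with any $\alpha\in(0,1]$ and any $\eta>0$ such that $\eta\max\{4,\alpha^2k\}\le1/10$. With probability at least $1-\ee^{-ck}$, the iterates satisfy $\Err(z^t)\ge1/2$ for all $t\le2^k$.
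\end{theorem}

The condition on $\eta$ is a stability condition, and it allows a constant step size when $\alpha\le N^{-1/4}$. Since the success probability is at most $\ee^{-c\sqrt N}$, polynomially many restarts do not help.

\section{Related Work}

For uniformly sampled entries, \citet{kim2023} prove that GD from a small random initialization completes a symmetric $\mu$-incoherent rank-one matrix from order $\mu^5N\log^{22}N$ entries. \citet{ma2024} treat general rank and overparameterization. \citet{cai2026} obtain nearly optimal sampling rates for Riemannian methods with a designed initialization, and \citet{desa2015} analyze a variant of SGD through its relation to power iteration. These results need far fewer iterations than ours, and some allow noise, but they all depend on random sampling. Theorem~\ref{thm:main} applies as soon as the matrix is identifiable.

For arbitrary patterns in rank one, earlier guarantees change the algorithm or take the signs as given. \citet{dai2012} use a geometric objective in place of the squared loss, and \citet{cosse2021} use a Lasserre relaxation. \citet{gamarnik2016} study alternating minimization for positive matrices. We borrow their view of the iteration as an averaging process in the proof of Lemma~\ref{lem:pos}. \citet{ma2020} prove convergence of a gradient method in the positive orthant and recover the signs separately, and \citet{fattahi2020} show that a nonnegative formulation has no spurious local minima. In our setting SGD has to find the signs itself.

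The hard instances of \citet{yalcin2022} are small perturbations of instances that are not identifiable. Our initialization shrinks with the size of such a perturbation, through $\kappa$. It also shrinks with $\eta$, so the run is not approximated by gradient flow. That small initialization acts as a spectral method is well known \citep{wu2019,stoger2021}. \citet{li2021} and \citet{bai2024} describe the resulting low-rank trajectories in the limit of vanishing initialization, under assumptions on the spectrum and the trajectory, and without a polynomial time bound.

\citet{du2017} construct a function on which GD takes exponential time while GD with added perturbations does not. Other separations between full-batch and stochastic gradients concern generalization in convex optimization \citep{amir2021} or specially designed models \citep{abbe2021}. Our separation uses a standard model, exact labels and no added noise.

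Alignment of products of positive matrices is classical \citep{birkhoff1957,hennion1997}. The usual contraction estimate depends on the smallest entry of a product, which here is exponentially small in the diameter of $G$. \citet{derrida1983} studied the strong effect of disorder on weakly coupled $2\times2$ products. Comparing a $\sqrt t$ fluctuation with a bounded boundary effect follows the argument of \citet{aizenman1990} for disordered spin systems. We implement it with a martingale version of the bound on the total influence of a monotone Boolean function \citep{odonnell2014}. We are not aware of an earlier polynomial rate that holds for all connected graphs.

\section{Conclusion}

Plain SGD completes a rank-one matrix from every connected pattern in polynomial time, and full-batch GD of width one does not. The difference arises while the weights are small, where sampling noise makes Perron--Frobenius alignment fast on every graph. Several questions remain. (i) Our exponents are large and our initialization is exponentially small, with $\log(1/\alpha)$ polynomial. The result concerns complexity, and it does not recommend hyperparameters. (ii) For $r>1$ the guarantee has a finite horizon, although the horizon enters only through its logarithm. We do not control the limit $t\to\infty$ in that case. (iii) We assume exact observations. It would be useful to know how much noise SGD tolerates on a given pattern.

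\appendix

\section{Proof of Theorem~\ref{thm:pf}}

In this section let
\[
n=T_0,\qquad \beta=\frac1{3N^3},\qquad \gamma=\frac{a^4\beta^3}{128},\qquad K=\frac{2N}{a}.
\]
We will use $|\Omega|\le1/p$ and $N^5/p\le1/(300a)$.

\paragraph{Step 1: Reduction to two rows.}
Each entry of $P_eg/P_ef$ is a convex combination of entries of $g/f$, so the oscillation never increases. By the Markov property, it suffices to prove contraction by $1/2$ at time $n$ for all $f$ and $g$.

We insert idle steps. Let $\xi_1,\dots,\xi_n$ be independent. Each is the symbol $\varnothing$ with probability $1/2$, and otherwise an edge drawn from the sampling distribution. Put $P_\varnothing=I$ and $Q=P_{\xi_1}\cdots P_{\xi_n}$. This matrix has the law of $Q_{n'}$ for an independent random $n'\le n$. Since the oscillation never increases, it suffices to prove contraction for $Q$.

Fix vertices $i\ne j$, and for $0\le t\le n$ define
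\[
x_t=P_{\xi_t}\cdots P_{\xi_1}\one_i,\qquad
y_t=P_{\xi_t}\cdots P_{\xi_1}\one_j,\qquad
h_t=P_{\xi_{t+1}}\cdots P_{\xi_n}f .
\]
The factors are symmetric, so $X=\ip{x_t}{h_t}=(Qf)_i$ and $Y=\ip{y_t}{h_t}=(Qf)_j$ do not depend on $t$. With all operations on vectors taken entrywise, put
\[
d_t=\frac{x_t}X-\frac{y_t}Y,\qquad
D_t=\ip{h_t}{|d_t|},\qquad
\Phi_t=\frac{\ip{h_t}{\sqrt{x_ty_t}}}{\sqrt{XY}} .
\]
A nonnegative matrix $P$ satisfies $|Pd|\le P|d|$ and, by Cauchy--Schwarz, $\sqrt{(Px)(Py)}\ge P\sqrt{xy}$. Since $h_{t-1}=P_{\xi_t}h_t$, it follows that $D_t\in[0,2]$ is nonincreasing and $\Phi_t\in[0,1]$ is nondecreasing.

We have $\ip{d_n}{f}=0$, and therefore
\[
\left|\frac{(Qg)_i}{(Qf)_i}-\frac{(Qg)_j}{(Qf)_j}\right|
=\Big|\sum_ud_n(u)f_u\,\frac{g_u}{f_u}\Big|\le\frac{D_n}2\osc(g/f).
\]
We will prove
\begin{equation}\label{eq:goal}
\Pr(D_n\ge N\beta)\le5\beta .
\end{equation}
This gives $\E D_n\le(N+10)\beta\le6N\beta$. Summing over at most $N^2/2$ pairs then gives the contraction factor $\frac32N^3\beta=\frac12$.

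\paragraph{Step 2: A typical event.}
Call a nonzero nonnegative vector $c$ \emph{smooth} if $c_v\ge ac_u$ for all adjacent $u,v$. A smooth vector is positive, because $G$ is connected. Call a time $t\in[n]$ \emph{regular} if all columns of $P_{\xi_{t-1}}\cdots P_{\xi_1}$ and of $P_{\xi_{t+1}}\cdots P_{\xi_n}$ are smooth. At a regular time, $x_{t-1}$, $y_{t-1}$ and $h_t$ are smooth.

Follow one column $c$ of the first product as $t$ increases. Its coordinates never decrease, and they stay below $2^{2\bar an}$, where $\bar a=p/(300N^5)$. The $l$-th coordinate to become positive is at least $a^{l-1}$. If $c$ is not smooth, then with conditional probability at least $p/2$ the next symbol is an edge with $ac_u>c_v$. This makes $c_v$ positive or more than doubles it. For each $v$, that can happen at most
\[
1+N\log_2(1/a)+2\bar an\le2N/a+2\bar an
\]
times. So the expected number of times at which $c$ is not smooth is at most $(2N/p)(2N/a+2\bar an)$. The same holds for the columns of the second product, with time reversed. Summing over the $2N$ columns and using Markov's inequality,
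\[
\Pr(\text{more than $n/12$ times are not regular})\le\frac{96N^3}{apn}+\frac{96N^2\bar a}{p}\le2\beta .
\]
By Hoeffding's inequality, at least $n/3$ times are idle, except with probability $\ee^{-n/18}\le\beta$.

The same counting shows that the expected number of steps at whose start $x_t$ has a zero coordinate is at most $2N/p$, and likewise for $y_t$. Let $s=\lceil4N/(p\beta)\rceil$, so that $s\le1/a\le n$. Except with probability $\beta$, both $x_s$ and $y_s$ are positive. Their entries then lie in $[a^N,2^s]$, which gives $|\log(X/Y)|\le s+N\log(1/a)\le K$.

Thus with probability at least $1-4\beta$,
\begin{equation}\label{eq:typical}
\text{at least $n/4$ times are both idle and regular, and }|\log(X/Y)|\le K .
\end{equation}

\paragraph{Step 3: Two sums with small expectation.}
Write $\xi^{t\to e}$ for the sequence with its $t$-th symbol replaced by $e$. For $\theta\in\R$, let $F_\theta(\xi)$ be the indicator of $X>\ee^\theta Y$. Let $I_{t,e}(\theta)$ be the indicator that both of the following hold:
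\begin{itemize}
\item[(a)] the entries of $x_{t-1}-\ee^\theta y_{t-1}$ at the endpoints of $e$ are both nonnegative or both nonpositive;
\item[(b)] $F_\theta(\xi^{t\to e})\ne F_\theta(\xi^{t\to\varnothing})$.
\end{itemize}
Condition (a) depends only on $\xi_{<t}$. Changing the $t$-th symbol from $\varnothing$ to $e$ adds
\[
a_e\ip{A_e(x_{t-1}-\ee^\theta y_{t-1})}{h_t}
\]
to $X-\ee^\theta Y$. Under (a), this term has the same weak sign for every value of $\xi_{>t}$. So with $m_t^e=\E[F_\theta(\xi^{t\to e})\mid\xi_{<t}]$, we have
\[
\E[I_{t,e}(\theta)\mid\xi_{<t}]\le|m_t^e-m_t^\varnothing| .
\]
The $t$-th increment of the Doob martingale of $F_\theta$ has conditional variance at least
\[
\Pr(\xi_t=e)\Pr(\xi_t=\varnothing)(m_t^e-m_t^\varnothing)^2\ge\tfrac p4(m_t^e-m_t^\varnothing)^2 .
\]
The expected conditional variances sum to $\operatorname{Var}F_\theta\le1/4$. By Cauchy--Schwarz, $\sum_t\E I_{t,e}(\theta)\le\sqrt{n/p}$ for every $e$ and $\theta$.

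Next, let $J_{t,e}\ge0$ be the value of $\Phi_t-\Phi_{t-1}$ for the sequence $\xi^{t\to e}$. It does not depend on $\xi_t$, so
\[
\frac p2\sum_{t,e}\E J_{t,e}\le\sum_t\E(\Phi_t-\Phi_{t-1})\le1 .
\]
Define
\[
\Psi=\sum_{t=1}^n\sum_{e\in\Omega}\left(\int_{-K-1}^{K+1}I_{t,e}(\theta)\,d\theta+J_{t,e}\right).
\]
The two bounds give
\begin{equation}\label{eq:budget}
\E\Psi\le\frac{2(K+1)\sqrt n}{p^{3/2}}+\frac2p\le\frac{6N\sqrt n}{ap^{3/2}} .
\end{equation}

\paragraph{Step 4: The contribution of one time.}
Suppose that $D_n\ge N\beta$ and $|\log(X/Y)|\le K$. We show that every idle regular time $t$ contributes at least $\gamma$ to $\Psi$.

Write $x=x_{t-1}/X$, $y=y_{t-1}/Y$ and $h=h_t$; in this step their subscripts denote vertices. Since $t$ is idle, $\ip hx=\ip hy=1$ and $\ip h{|x-y|}=D_t\ge N\beta$. So some vertex $v$ has $h_v|x_v-y_v|\ge\beta$. We treat the case $x_v>y_v$. The other case is the same, with $x$ and $y$ exchanged and the interval of $\theta$ below reflected about $\log(X/Y)$.

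Put $q_w=y_w/x_w$. Since $h_vx_v\le1$, we have $q_v\le1-\beta$. Also $h_vx_v\ge\beta$. Choose an edge $e=\{u,v\}$ with $u\ne v$. Inserting $e$ at time $t$ multiplies $X$ and $Y$ by
\[
X'=1+a_e(h_ux_v+h_vx_u),\qquad Y'=1+a_e(h_uy_v+h_vy_u).
\]
Both factors are at most $2/a$, because $h$ is smooth.

\emph{Case 1: $q_u\le1-\beta/2$.} Then $X'-Y'\ge a_eh_u(x_v-y_v)\ge a^2\beta$, so
\[
\log(X'/Y')\ge(X'-Y')/X'\ge a^3\beta/2\ge\gamma .
\]
Take $\theta=\log(X/Y)+\theta'$ with $0<\theta'<\gamma$. Condition (a) holds because $\ee^{\theta'}(1-\beta/2)\le1$. Condition (b) holds because the insertion changes $F_\theta$ from $0$ to $1$. These values of $\theta$ lie in $[-K-1,K+1]$, so the integral of $I_{t,e}$ is at least $\gamma$.

\emph{Case 2: $q_u>1-\beta/2$.} Then $\sqrt{q_u}-\sqrt{q_v}\ge\beta/4$. The $v$-th coordinates of $\sqrt{(P_ex)(P_ey)}$ and $P_e\sqrt{xy}$ are
\[
S=\sqrt{(x_v+a_ex_u)(y_v+a_ey_u)},\qquad S'=\sqrt{x_vy_v}+a_e\sqrt{x_uy_u}.
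\]
Smoothness and $y_v\le x_v$ give $S'\le S\le2x_v/a$. Moreover,
\[
S^2-S'^2=a_ex_ux_v(\sqrt{q_u}-\sqrt{q_v})^2\ge a^2x_v^2\beta^2/16 .
\]
Hence $S-S'\ge a^3x_v\beta^2/64$. The other coordinates contribute nonnegative terms to $J_{t,e}$, so
\[
J_{t,e}\ge\frac{h_v(S-S')}{\sqrt{X'Y'}}\ge\frac{a^4\beta^3}{128}=\gamma .
\]

\paragraph{Step 5: Conclusion.}
If \eqref{eq:typical} holds and $D_n\ge N\beta$, then $\Psi\ge\gamma n/4$. By \eqref{eq:budget}, Markov's inequality and $\sqrt n\ge a^{-8}$, the latter has probability at most
\[
\frac{24N}{ap^{3/2}\gamma\sqrt n}\le\beta\cdot\frac{24\cdot128\cdot81\,N^{13}a^3}{p^{3/2}}\le\beta .
\]
The last step uses $a\le p/(300N^5)$. Together with Step 2, this proves \eqref{eq:goal}. \qed

\section{Proof of Lemma~\ref{lem:align}}

We first record a fact that is also used in the next section. A \emph{sweep} is a time interval in which every edge is drawn. The expected time to complete a sweep is at most $|\Omega|/p\le p^{-2}$. So a block of $\lceil2p^{-2}\rceil$ steps is a sweep with probability at least $1/2$. By \eqref{eq:step}, $\log(8/\delta)\le2/\eta$. Hoeffding's inequality now shows that, for each integer $j\ge1$,
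\begin{equation}\label{eq:sweep}
\Pr\big(\text{the next }\lceil24p^{-2}(j+2/\eta)\rceil\text{ steps contain $j$ disjoint sweeps}\big)\ge1-\delta/8 .
\end{equation}

\paragraph{The linear dynamics.}
Apply Theorem~\ref{thm:pf} with $a_e=\eta M_e$ and $a=\eta/\kappa$. By \eqref{eq:step}, its hypothesis holds and $T_0\le\eta^{-17}$. Set
\[
\Gamma=\sqrt{8Nr/\delta},\qquad
\nu=\frac{\zeta\delta}{32\sqrt N\,\Gamma},\qquad
T_1=T_0\left\lceil\log_2\frac{8N}{\nu\delta}\right\rceil\le\eta^{-19}\log(r/\zeta).
\]
The assumption on $\alpha$ implies
\begin{equation}\label{eq:alpha}
\kappa(2^{T_1}\alpha\Gamma)^2\le\frac{\nu}{4T_1},\qquad
\alpha\le\frac{\delta}{16\sqrt N},\qquad
T_1\le\log(1/\alpha).
\end{equation}

Write $z_u^0=\alpha g_u$, $Q=Q_{T_1}$ and $S_{uw}=Q_{uw}/(Q\one)_u$, and let $\bar g=\sum_wS_{1w}g_w$. Each of the following fails with probability at most $\delta/8$:
\[
\max_u\sum_w|S_{uw}-S_{1w}|\le\nu,\qquad
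\max_u\norm{g_u}\le\Gamma,\qquad
\norm{\bar g}\ge\frac{\delta}{8\sqrt N}.
\]
For the first, use Theorem~\ref{thm:pf} with $f=\one$ and $g=\one_w$, sum over $w$, and apply Markov's inequality. The second is Markov's inequality for $\sum_u\norm{g_u}^2$. For the third, condition on the edges. Each coordinate of $\bar g$ is then a centered Gaussian of variance $\sum_wS_{1w}^2\ge1/N$. Assume from now on that all three hold.

\paragraph{The true dynamics up to time $T_1$.}
While all rows have norm at most $1$, residuals are at most $2$ in absolute value. A step then multiplies the largest row norm by at most $1+2\eta\le2$. So up to time $T_1$, all rows have norm at most $2^{T_1}\alpha\Gamma$. By \eqref{eq:alpha}, we have $\tau>T_1$, and $|\rho_e/M_e-1|\le\nu/(4T_1)$ during these steps.

By \eqref{eq:update}, $Z^{T_1}=\tilde QZ^0$, where $\tilde Q$ is obtained from $Q$ by replacing the weight $\eta M_{e_t}$ with $\eta\rho_{e_t}(Z^{t-1})$ at each step. Each entry of the product is a multilinear polynomial in the $T_1$ weights, with nonnegative coefficients. Hence $|\tilde Q_{uw}-Q_{uw}|\le\nu Q_{uw}$, and
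\[
z_u^{T_1}=\alpha(Q\one)_u(\bar g+g_u'),\qquad\text{where }\norm{g_u'}\le2\nu\Gamma\le\zeta\norm{\bar g}/2 .
\]
Let $b=\bar g/\norm{\bar g}$. Every row of $Z^{T_1}$ lies in the convex cone
\[
\mathcal C=\{z\in\R^r:\ \ip zb>0,\ \norm{z-\ip zb b}\le\zeta\ip zb\}.
\]
Since $(Q\one)_u\ge1$, we also have $\ip{z_u^{T_1}}b\ge\alpha\norm{\bar g}/2\ge\alpha^2$.

\paragraph{From $T_1$ to $\tau$.}
Before time $\tau$, every residual is at least $1/(2\kappa)$. Each step therefore adds positive multiples of rows to rows. So the rows stay in $\mathcal C$, and each sweep multiplies $\min_u\ip{z_u}b$ by at least $1+\eta/(2\kappa)$. Time $\tau$ is thus reached within $\lceil8\kappa\eta^{-1}\log(1/\alpha)\rceil$ sweeps. By \eqref{eq:sweep}, \eqref{eq:alpha} and \eqref{eq:step}, we get $\tau\le\eta^{-2}\log(1/\alpha)$, except with probability $\delta/8$.

At time $\tau$, every row lies in $\mathcal C$ and has squared norm at most $(1+2\eta)^2/(2\kappa)\le1/\kappa$. One row has squared norm at least $1/(2\kappa)$, and $\norm z^2\le2\ip zb^2$ on $\mathcal C$. This gives \eqref{eq:start}. Each row is within $\zeta$ of its projection onto $b$, which gives the Frobenius bound. The four failure probabilities add up to $\delta/2$. \qed

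\section{Proof of Lemma~\ref{lem:pos}}

Let $s_u=x_u/z_u^*$ and $c_u=(z_u^*)^2\in[1/\kappa,1]$. Initially $0<s_u\le1$ for all $u$, and $\max_us_u\ge1/B$. Drawing the edge $\{u,v\}$, which may be a loop, updates each endpoint by
\begin{equation}\label{eq:avg}
s_u\ \leftarrow\ s_u+\eta c_vs_v(1-s_us_v)
=(1-\eta c_vs_v^2)\,s_u+(\eta c_vs_v^2)\,\frac1{s_v}.
\end{equation}
When $s\in(0,B]^N$, this is a convex combination of $s_u$ and $1/s_v$. In particular, the box $[1/B,B]^N$ is invariant.

\paragraph{Entering the box.}
Let $T_2=\lceil96N\kappa/(p^2\eta)\rceil\le B/\eta$. We claim that
\[
0<s_u\le1+\eta t/2\le B/2\qquad\text{at all times }t\le T_2 .
\]
This follows by induction. Positivity is preserved by \eqref{eq:avg}. If $s_u\ge1/2$, its increment is at most $\eta/(4s_u)\le\eta/2$. If $s_u<1/2$, its new value is at most $1/2+\eta B\le1$.

During these steps $1/s_v\ge2/B$, so $\min\{s_u,1/B\}$ never decreases. If $s_v\ge1/B>s_u$, then $s_us_v\le1/2$, and drawing $\{u,v\}$ raises $s_u$ by at least $\eta/(2\kappa B)$. So the set $\{u:s_u\ge1/B\}$ absorbs all its neighbors within $\lceil2\kappa/\eta\rceil$ sweeps. By \eqref{eq:sweep}, the first $T_2$ steps contain $N\lceil2\kappa/\eta\rceil$ disjoint sweeps, except with probability $\delta/8$. We condition on the first $T_2$ steps and assume that they do. Then $s\in[1/B,B]^N$ from time $T_2$ on. Since $x_u\le s_u$, we have $x^t\in(0,B]^N$ at all times.

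\paragraph{A gradient inequality in the box.}
Let $p_e$ be the probability of drawing $e$, and let $L=\sum_ep_e\ell_e$. Write
\[
l_{uv}=\log(s_us_v),\qquad l_*=\max_{e\in\Omega}|l_e|,\qquad\rho_*=\max_{e\in\Omega}|\rho_e| .
\]
In the box, $B^{-2}|l_{uv}|\le|s_us_v-1|\le B^2|l_{uv}|$. Thus $\rho_*\le B^2l_*$ and $l_*\le\kappa B^2\rho_*$.

A determined pair is joined by an odd walk of length less than $2N$, namely a shortest path in the bipartite double cover of $G$. Its value $l_{uv}$ is the alternating sum of the $l_e$ along this walk, so $|l_{uv}|\le2Nl_*$. Since $p\rho_*^2/4\le L\le\rho_*^2/2\le B^4$, we obtain
\begin{equation}\label{eq:errloss}
\Err(x)^2\le(2N\kappa B^4\rho_*)^2\le B^{11}L(x).
\end{equation}

There is a vector $\psi$ with $\psi_u+\psi_v=l_{uv}$ on all edges and $\norm\psi_\infty\le Nl_*$. If $G$ is not bipartite, take $\psi_u=\log s_u=l_{uu}/2$. If $G$ is bipartite, add a constant to $\log s$ on one side and subtract it on the other, so that $\psi_1=0$. Let $x\psi$ be the entrywise product, and let $w_e=1$ for ordinary edges and $w_e=1/2$ for loops. Then
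\[
\ip{\nabla L(x)}{x\psi}=\sum_ep_ew_eM_e^2\,\ee^{l_e}(\ee^{l_e}-1)\,l_e\ge\frac{p\,l_*^2}{2\kappa^2B^4},
\]
because every term is nonnegative. As $\norm{x\psi}\le N^{3/2}Bl_*$ and $2\kappa^2N^{3/2}/p\le B^2$, it follows that
\[
\norm{\nabla L(x)}\ge B^{-7}l_*\ge B^{-9}\rho_* .
\]

\paragraph{Convergence.}
On $[0,B]^N$ we have $\norm{\nabla^2L}\le3B^2$ and $\norm{\nabla\ell_e}^2\le2B^2\rho_*^2$. So one step from a point $x$ in the box gives a point $x^+$ with
\[
\E L(x^+)\le L(x)-\eta B^{-18}\rho_*^2+3\eta^2B^4\rho_*^2\le(1-\lambda)L(x),
\qquad\lambda=\eta B^{-18}\ge16\eta^2 .
\]
Together with \eqref{eq:errloss}, this yields
\[
\E\sum_{j\ge0}\ee^{\lambda j/2}\,\Err(x^{T_2+j})^2\le4B^{15}/\lambda .
\]
Except with probability $\delta/8$, the sum is at most $32B^{15}/(\lambda\delta)\le\exp(\eta^{-2})$. For $t\ge\eta^{-4}$ we have $t-T_2\ge t/2$, and hence
\[
\Err(x^t)^2\le\exp(\eta^{-2}-4\eta^2t)\le\exp(-2\eta^2t).
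\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let
\[
\zeta=\frac{\epsilon\exp(-\eta^{-4})}{12BT\sqrt N}.
\]
Then $\log(r/\zeta)\le\eta^{-5}\log(rT/\epsilon)$, so Lemma~\ref{lem:align} applies. Start a run $x^0,x^1,\dots$ of width one from $x^0=Z^\tau b$, using the edges drawn after the stopping time $\tau$. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:align} and~\ref{lem:pos} both hold. On this event $\Err(x^j)\le B^2$ for all $j$, and
\[
\sum_{j\ge0}\Err(x^j)\le B^2(\eta^{-4}+1)+2\eta^{-2}\le\eta^{-5}.
\]

The matrices $x^jb^T$ form an SGD run of width $r$ with the same edges. Let $\Delta_j=\norm{Z^{\tau+j}-x^jb^T}_F$, and suppose $\Delta_j\le1$. On the segment between these two matrices, all rows have norm at most $2B$, and every prediction is within $3B\Delta_j$ of that of $x^j$. On this segment the Hessian of $\ell_e$ is the sum of a positive semidefinite term of norm at most $8B^2\le1/\eta$ and a term of norm $|\rho_e|$. So the Jacobian of the update has norm at most $1+\eta|\rho_e|$, and
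\[
\Delta_{j+1}\le\Delta_j\exp\big(\eta\,\Err(x^j)+3\eta B\Delta_j\big).
\]
Since $\Delta_0\le\zeta\sqrt N$, induction on $j\le T$ gives
\[
\Delta_j\le\zeta\sqrt N\exp(\eta^{-4}+\eta\epsilon/2)\le\frac{\epsilon}{6BT}.
\]
Therefore $\Err(Z^{\tau+j})\le\Err(x^j)+\epsilon/2$ for $j\le T$.

If $t\ge2\eta^{-2}\log(1/\alpha)$, then $j=t-\tau\ge\eta^{-2}\log(1/\alpha)\ge\eta^{-4}$. Lemma~\ref{lem:pos} gives $\Err(x^j)\le\alpha\le\epsilon/2$, which proves the first claim. When $r=1$ we have $\Delta_j=0$ for all $j$, and the last claim follows directly from Lemma~\ref{lem:pos}. \qed

\section{Proof of Corollary~\ref{cor:pac}}

Choose $\eta$ by equality in \eqref{eq:step}, with $p=1/m$ and with $\delta/(2N)$ in place of $\delta$. Take
\[
T=\lceil\eta^{-29}\log(r/\epsilon)\rceil,\qquad\log(1/\alpha)=\eta^{-25}\log(rT/\epsilon).
\]
Then $T/(2m)\ge2\eta^{-2}\log(1/\alpha)$.

Fix the training set. Each component of its graph that has an edge evolves on its own. The draws that fall in it form an SGD run in which every edge has probability at least $1/m$. By a Chernoff bound, the component receives between $T/(2m)$ and $T$ of the first $T$ draws, except with probability $\ee^{-T/(8m)}\le\delta/(2N)$. Apply Theorem~\ref{thm:main} to each component and take a union bound. With probability at least $1-\delta$, the error after $T$ steps is at most $\epsilon$ on every entry whose row and column lie in the same component.

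It remains to bound the probability that the test entry joins two components. Consider the multigraph formed by all $m+1$ sampled entries. The test entry joins two components of the training graph exactly when it is a bridge of this multigraph. There are at most $N-1$ bridges, so by exchangeability this has probability at most $(N-1)/(m+1)$. \qed

\section{Proof of Theorem~\ref{thm:gd}}

Write $\sigma=1/N=k^{-2}$, $z^0=\alpha g$ and $H=\max\{2,\alpha\sqrt k\}$, so that $\eta H^2\le1/10$. Because of the loops, all pairs are determined. The update is
\[
z_u^+=z_u+\eta\sum_{v:\,|v-u|\le1}(M_{uv}-z_uz_v)z_v .
\]

\paragraph{Signs that cannot change.}
On $[-H,H]^N$ we have $\partial z_u^+/\partial z_u\ge1-5\eta H^2>0$. The observed off-diagonal entries are at most $\sigma$. Maximizing over the neighbors of $u$ shows that, at $z_u=s>0$,
\[
z_u^+\le s+\eta\big(s(M_{uu}-s^2)+\sigma^2/(2s)\big).
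\]
For large $k$, the right side is at most $s$ when $s=H$. It is also at most $s$ when $s=1/4$ and $u$ is not a center. By monotonicity and the symmetry $z\mapsto-z$, the box $[-H,H]^N$ is invariant. Inside it, the condition $|z_u|\le1/4$ is preserved at each vertex that is not a center.

Call a center $u$ \emph{locked positive} if $z_u\ge\sigma$ and $|z_{u\pm1}|\le1/4$, and define \emph{locked negative} symmetrically. At $z_u=\sigma$, with such neighbors,
\[
z_u^+\ge\sigma+\eta\sigma\big(1-\sigma^2-\tfrac12-\tfrac18\big)\ge\sigma .
\]
So inside the box a locked center stays locked. Once two centers are locked with opposite signs, their predicted entry is negative while the true entry is $1$. The error is then at least $1$ forever.

\paragraph{The case $\alpha\ge\sigma$.}
The initial point lies in the box, except with probability $2N\ee^{-k/2}$. A center $u$ is locked positive at time $0$ if $g_u\ge1$ and $|g_{u\pm1}|\le1/4$. These $k$ events are independent and have a constant positive probability. The same holds for the negative sign. So both signs occur with probability $1-\ee^{-\Omega(k)}$.

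\paragraph{The case $\alpha<\sigma$.}
Let $W=\sum_eM_eA_e$, and obtain $W_0$ from $W$ by deleting the entries between different blocks. Then $\norm{W-W_0}\le\sigma^2$. All blocks of $W_0$ are equal. The block with center $u$ is $\one_u\one_u^T+R$, where $R$ is tridiagonal and $\norm R\le3\sigma$. Its top eigenvalue $\lambda$ lies in $[1,1+3\sigma]$, and its other eigenvalues lie in $[-3\sigma,3\sigma]$. Its positive unit eigenvector $\phi^u$ satisfies
\[
\lambda\phi^u=\phi^u_u\one_u+R\phi^u,\qquad\text{so}\qquad
\phi^u=\phi^u_u\sum_{j\ge0}\lambda^{-j-1}R^j\one_u .
\]
Hence $\norm{\phi^u-\one_u}\le6\sigma$, and the entries of $\phi^u$ at the two ends of the block are at most $2(3\sigma)^{(k-1)/2}$.

Let $\Pi$ be the projection onto the span of these $k$ eigenvectors. For large $k$,
\[
\norm{(W-\lambda I)\Pi}=\norm{(W-W_0)\Pi}\le\omega:=8^{-k}.
\]
So $W$ is within $2\omega$ of $\lambda\Pi+(I-\Pi)W(I-\Pi)$, which has norm $\lambda$. Thus $\norm W\le\lambda+2\omega$.

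With probability $1-\ee^{-\Omega(k)}$, we have $\norm g\le2k$, some center has $g_u\ge1$, and some center has $g_u\le-1$. Assume this. Let $\mu_t=\alpha(1+\eta\lambda)^t$, and let $t_*$ be the first time with $\mu_t\ge2\sigma$. Then $\mu_{t_*}\le3\sigma$.

The update can be written as $z^+=(I+\eta W-\eta D)z$, where $D$ is diagonal with entries in $[0,\norm z^2]$. While $\norm z\le1$, this matrix has norm at most $1+\eta(\lambda+2\omega)$. By induction, for $t\le\min\{t_*,2^k\}$,
\[
\norm{z^t}\le\mu_t\ee^{2\eta\omega t}\norm g\le3k\mu_t\le9/k\le1/4 .
\]
At these times $\Err(z^t)\ge15/16$, so we are done if $t_*>2^k$. Otherwise, for each center $u$ and each $t<t_*$,
\[
\big|\ip{\phi^u}{z^{t+1}}-(1+\eta\lambda)\ip{\phi^u}{z^t}\big|\le\eta\big(\omega\norm{z^t}+\norm{z^t}^3\big).
\]
Divide by $\mu_{t+1}$ and sum. Since $\sum_{t<t_*}\eta\mu_t^2\le\mu_{t_*}^2/2\le5k^{-4}$, we get
\[
\big|\ip{\phi^u}{z^{t_*}}/\mu_{t_*}-\ip{\phi^u}g\big|\le3k\,2^k\omega+27k^3\cdot5k^{-4}=O(1/k).
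\]
Replacing $\phi^u$ by $\one_u$ changes the left side by at most $6\sigma(3k+2k)=O(1/k)$. Therefore
\[
z_u^{t_*}=\mu_{t_*}\big(g_u+O(1/k)\big)\qquad\text{at every center }u .
\]
As $\mu_{t_*}\ge2\sigma$ and $\norm{z^{t_*}}\le1/4$, for large $k$ one center is locked positive and another is locked negative at time $t_*$. The error is at least $1$ from then on. \qed

\end{document}
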